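# Saddle-to-saddle dynamics in deep ReLU networks: Deep layers collapse to rank one and stay there

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bantzis, Simon and Jacot showed that, in the fastest direction of escape from the origin of a deep ReLU network, layer $\ell$ is rank one and linear up to a relative error $O(\ell^{-1/4})$. We prove a rank-one theorem for the training trajectory itself. Suppose that gradient flow on the true loss attains escape speed $s$ while its weights have size $\alpha$, and let $\kappa$ be the trivial upper bound on the speed divided by $s$. Then every hidden weight matrix beyond layer $2\log_2\kappa+O(1)$ stays within $O(\alpha)$ of a nonnegative rank-one matrix, throughout the escape and for any fixed time afterwards. The rate is optimal, and so is the layer threshold up to the additive constant. As $\alpha\to0$, these layers become exactly rank one along the whole path from the origin to the next critical point. We assume neither uniqueness nor directional convergence of the flow.

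## 1 Introduction

The scale of the initial weights largely decides how a deep network trains. With large weights it stays near its linearization and behaves like a kernel method (Chizat et al., 2019). With very small weights it starts beside a degenerate saddle at the origin, and the structure it acquires while leaving this saddle shapes the rest of training. We study that structure in ReLU networks without biases.

### 1.1 Dynamics from Small Initialization

In linear networks, small initialization leads to a picture in which training passes through saddles of increasing rank (Li et al., 2021; Jacot et al., 2021). Similar dynamics are known for shallow ReLU networks on orthogonal inputs (Boursier et al., 2022).

For deep nonlinear networks, the closest results that follow the trajectory require smoothness. Rawal and DeWeese (2026) treat the first escape for smooth activations. Kumar and Haupt (2025) follow homogeneous networks up to the next saddle and show that a pattern of zero weights is preserved. They assume convergence to a nondegenerate escape direction, as well as locally Lipschitz gradients, which excludes the ReLU.

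For the ReLU, Zhang et al. (2025) identify invariant manifolds of proportional neurons, without proving that a deep trajectory approaches them. Le and Jegelka (2022) obtain rank-one limits for blocks of neurons that are assumed to be stably activated.

### 1.2 Low Rank Bias of the Optimal Escape Direction

A bound on the Frobenius norms forces many layers of a deep network with non-negligible outputs to be nearly rank one (Golowich et al., 2018; Timor et al., 2023). Bantzis, Simon and Jacot (2025), henceforth BSJ, locate these layers in the optimal escape direction.

Let $X$ be the inputs, $G$ the gradient of the cost at zero output, and $s^*$ the optimal escape speed. Put $\kappa_F=\|X\|_F\|G\|_F/s^*$ and $c_F=\kappa_F\sqrt{2\log\kappa_F}$. Their main theorem states that, for $\ell>c_F^2$, the weights $W_\ell$, activations $A_\ell$ and preactivations $Z_\ell$ have ratios

$$
\frac{\sum_{i\ge2}s_i^2(W_\ell)}{\sum_{i\ge1}s_i^2(W_\ell)},\qquad
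\frac{\sum_{i\ge2}s_i^2(A_\ell)}{\sum_{i\ge1}s_i^2(A_\ell)},\qquad
\frac{\|A_\ell-Z_\ell\|_F^2}{\|Z_\ell\|_F^2}
\tag{1}
$$

at most $8c_F/(\sqrt\ell-c_F)$. Here $s_i$ denotes the $i$-th singular value.

This theorem describes a global minimizer of the linearized cost on a sphere. Gradient flow (GF) need not find that minimizer, and the linearization fails once the escape is under way. BSJ conjecture that the deep layers are exactly rank one, and that they remain rank one until the next saddle.

### 1.3 Contributions

Theorem 3.1 controls the deep layers along every GF trajectory of the true loss that attains speed $s$, optimal or not. From layer $\ell_0=2\log_2\kappa+O(1)$ on, the ratios (1) are $O((\alpha/\rho)^2)$ during the escape, where $\alpha$ and $\rho$ are the initial and current sizes of the weights. The constant is independent of the depth and the widths.

The theorem also applies after the escape. It gives both conjectures of BSJ for the layers $\ell\ge\ell_0$ (Corollaries 3.2 and 3.3). Proposition 3.4 shows that, on bounded trajectories, layer $\ell$ stays nearly rank one for a time at least proportional to $(\ell-\ell_0+1)\log(1/\alpha)$.

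Finally, Section 4 shows that neither the threshold $2\log_2\kappa$ nor the rate $\alpha$ can be improved.

## 2 Leaving the Saddle at the Origin

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. Let $\sigma(z)=\max\{z,0\}$ and $z_-=\sigma(-z)$. Inequalities between arrays are entrywise.

The inputs are the columns of $X\in\mathbb R^{n_0\times N}$. A network $\theta=(W_1,\dots,W_L)$ with arbitrary widths $n_\ell$ computes

$$A_0=X,\qquad Z_\ell=W_\ell A_{\ell-1},\qquad A_\ell=\sigma(Z_\ell),\qquad Y=Z_L.$$

The loss is $\mathcal L(\theta)=C(Y)$, where $\nabla C$ is $\beta$-Lipschitz. The square loss and the cross-entropy are examples. Set $G=\nabla C(0)$. The *localized loss* $\mathcal L_0(\theta)=\langle G,Y\rangle$ is the case $\beta=0$. We measure the size of the weights by

$$\rho=\max_\ell\|W_\ell\|.$$

### 2.1 Gradient Flow across the Kinks

A *mask* $D_\ell\in[0,1]^{n_\ell\times N}$ equals $1$ where $Z_\ell>0$ and $0$ where $Z_\ell<0$. Given masks, backpropagation computes

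$$B_L=R:=-\nabla C(Y),\qquad B_\ell=D_\ell\odot(W_{\ell+1}^\top B_{\ell+1}).$$

Let $\mathcal V(\theta)$ be the convex hull, over all masks, of the vectors $(B_\ell A_{\ell-1}^\top)_{\ell\le L}$.

**Definition 2.1.** A *GF* is a locally absolutely continuous solution of $\dot\theta\in\mathcal V(\theta)$, extended maximally forward in time.

This covers every convention $\sigma'(0)\in[0,1]$. It also covers the Clarke subgradient flow, since $-\mathcal V$ contains the Clarke subdifferential of $\mathcal L$ (Bolte and Pauwels, 2021).

The map $\mathcal V$ is locally bounded, has a closed graph, and takes nonempty convex values. Hence solutions exist, and locally uniform limits of solutions are solutions. The latter remains true if the costs vary and converge in $C^1_{\rm loc}$ (Filippov, 1988, §7).

### 2.2 Escapes and their Speeds

As in BSJ, an *escape direction* of speed $s>0$ is a point with $\|\theta\|^2=L$ and $s\theta\in\mathcal V(\theta)$ for the localized loss. Such a point has $\|W_\ell\|=1$ for all $\ell$ and $\mathcal L_0(\theta)=-s$. By Clarke's multiplier rule, any minimizer of $\mathcal L_0$ on this sphere with negative value is an escape direction, called *optimal*.

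We need only one inequality on the loss at one instant.

**Definition 2.2.** For $\alpha,s>0$, an *$(\alpha,s)$-escape* is a GF such that

$$\rho(0)=\alpha,\qquad C(0)-\mathcal L(\theta(0))\ge s\alpha^L,\qquad \beta\|X\|_{op}^2\,\alpha^L\le s/2.$$

Its *escape time* $t_1$ is the first time at which $\beta\|X\|_{op}^2\,\rho^L=s/2$. If $\beta=0$, it is the end of the interval of existence. We set

$$\kappa=\frac{\|X\|_{op}\|G\|}{s}.$$

For $\beta>0$, the loss has dropped by an amount independent of $\alpha$ by time $t_1$ (Proposition 3.5). Time zero need not be the start of training:

**Proposition 2.3.** *Suppose that every GF of $\mathcal L_0$ from $\theta_0$ satisfies $-\mathcal L_0>s\rho^L$ at some time. Then there is $M$ such that, for all small $\epsilon>0$, every GF of $\mathcal L$ from $\epsilon\theta_0$ is, after a shift of time, an $(\alpha,s)$-escape with $\alpha\le M\epsilon$.*

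The hypothesis holds in particular if the localized flows from $\theta_0$ converge in direction to escape directions faster than $s$.

## 3 Rank Collapse and Linearity along the Trajectory

Define the *defect* of layer $\ell$ by

$$d_\ell=\min_{x\ge0,\;y\ge0}\|W_\ell-xy^\top\|\quad(\ell<L),\qquad d_L=\min_{x,\;y\ge0}\|W_L-xy^\top\|,$$

where $x$ is unconstrained in $d_L$. A hidden layer $\ell\ge2$ with zero defect has rank at most one, and its ReLU acts as the identity for every network input. Also let

$$\mu=\|X\|_{op}\|R\|\,\rho^{L-2},\qquad \Lambda(t)=\int_{t_1}^{\max\{t,t_1\}}\mu .$$

**Theorem 3.1.** *There are absolute constants $c_0\in\mathbb N$ and $c>0$ with the following property. Consider any $(\alpha,s)$-escape of a network of depth $L\ge\ell_0:=\lceil2\log_2\kappa\rceil+c_0$. At every time $t\ge0$ of its existence,*

$$d_\ell(t)\le e^{c(\kappa^2+\Lambda(t))}\,\alpha\quad(\ell_0\le\ell<L),\qquad d_L(t)\le e^{c(\kappa^2+\Lambda(t))}\,\alpha^{3/4}\rho(t)^{1/4}.$$

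*Moreover, up to the escape time and for $\ell_0\le\ell<L$, each ratio in (1) is at most*

$$e^{c\kappa^2}\left(\frac{\alpha}{\rho(t)}\right)^2.$$

We first give three consequences and then outline the argument. Complete proofs are in Appendix A.

### 3.1 Rank One Persists until the Next Saddle

The simplest trajectories are the rays through escape directions.

**Corollary 3.2.** *Every escape direction of speed $s$ has $d_\ell=0$ for all $\ell\ge\ell_0$.*

For the optimal direction we have $\kappa\le\kappa_F$. The bound of BSJ drops below one only after $162\kappa_F^2\log\kappa_F$ layers, whereas the ratios (1) vanish in all hidden layers from $2\log_2\kappa+O(1)$ on.

For the next two statements, fix $X$, $s$, an architecture with $L\ge\ell_0$, and a cost $C\ge0$ with $\beta>0$. Let $\theta^\alpha$ be any family of $(\alpha,s)$-escapes with $\alpha\to0$.

**Corollary 3.3.** *For each fixed $T$ and $\ell_0\le\ell<L$, the ratios (1) are $O(\alpha^2)$ uniformly on $[t_1,t_1+T]$.*

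*Every sequence $\alpha\to0$ has a subsequence along which $\theta^\alpha(t_1+\cdot)$ converges locally uniformly to a GF $\theta^0$ defined on $\mathbb R$. Every such limit tends to the origin as $t\to-\infty$ and satisfies*

$$d_\ell(\theta^0(t))=0\qquad\text{for all }t\in\mathbb R\text{ and }\ell_0\le\ell\le L.$$

*Every accumulation point of $\theta^0$ as $t\to+\infty$ is critical, in the sense that $0\in\mathcal V$, has loss below $C(0)$, and has zero defect in these layers.*

Thus the limiting network has bottleneck rank one, in the sense of Jacot (2023), along its entire path. For $\alpha>0$, the guaranteed lifetime of this structure increases with the layer index.

**Proposition 3.4.** *Suppose also that $\mu\le\bar\mu$ after the escape time, uniformly in $\alpha$. There is an absolute constant $c'>0$ such that, for all small $\alpha$ and all $\ell\ge\ell_0$,*

$$d_\ell(t)\le\sqrt\alpha\qquad\text{whenever}\quad 0\le t-t_1\le\frac{c'}{\bar\mu}\,(\ell-\ell_0+1)\log\frac1\alpha.$$

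### 3.2 Outline of the Proof

Replacing $X$ by $X/\|X\|_{op}$ and $C(Y)$ by $C(\|X\|_{op}Y)$ changes none of $\mathcal L,\kappa,t_1,\mu$. We therefore assume $\|X\|_{op}=1$. The symbols $\lesssim$ and $O(\cdot)$ now hide absolute constants, except in Appendix A.7. All statements about trajectories concern an $(\alpha,s)$-escape.

The first step shows that the direction of the weights has a limited budget for turning. It adapts the monotonicity of the normalized margin (Lyu and Li, 2020).

**Proposition 3.5.** *We have $\kappa\ge3/4$. On $[0,t_1)$,*

$$\tfrac s2\rho^{L-1}\le\dot\rho\le2\kappa s\rho^{L-1},\qquad C(0)-\mathcal L\ge\tfrac34s\rho^L.$$

*With $\tau=\log(\rho/\alpha)$, $\xi=\|\frac{d}{d\tau}(\theta/\rho)\|$ and $K=\mu\rho/\dot\rho$, we also have on this interval*

$$1\le\frac{\rho^L}{\|Y\|}\le K\le4\kappa,\qquad\int K^2\xi^2\,d\tau\le16\kappa^2.$$

The second step is a contraction inequality, which produces the base $2$ in the threshold. It is standard for linear layers. To pass through the ReLU we use the nonnegative rank-one approximation employed by BSJ.

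**Proposition 3.6.** *If $A\ge0$ and $A'=\sigma(WA)$, then*

$$s_1(A')s_2(A')\le\tfrac12\|W\|^2s_1(A)s_2(A).$$

*Consequently, for $1\le k<L$, the numbers $a_k=s_1(A_k)/\rho^k\le1$ and $\varepsilon_k=s_2(A_k)/\rho^k$ satisfy $a_k\varepsilon_k\le2^{-k}$.*

When the direction turns slowly, each weight matrix is nearly proportional to its gradient. It then inherits the low rank of the activations.

**Proposition 3.7.** *For $1\le k<\ell\le L$ and almost every $t<t_1$,*

$$d_\ell\le2\rho\,(\xi+K\varepsilon_k)+\sqrt2\,\alpha.$$

This estimate alone does not give a defect that vanishes with $\alpha$. The main step lets us use it as a bound on the *growth rate* of the defect. Put

$$E_m=\alpha+\max_{\ell\ge m}d_\ell,\qquad\delta_m=\min\{1,E_{m-2}/\rho\}.$$

**Proposition 3.8.** *Let $k\ge1$ and $k+4\le\ell<L$. At almost every time, before or after the escape,*

$$\dot d_\ell\lesssim\mu a_k\delta_\ell E_\ell+(d_\ell+\alpha)\frac{\dot\rho_-}{\rho},\tag{2}$$

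$$\frac{d}{dt}\log E_\ell\lesssim\mu a_k\delta_\ell+\Big\|\frac{d}{dt}\frac{W_L}{\rho}\Big\|+\frac{\dot\rho_-}{\rho}.\tag{3}$$

The difficulty is that the vector field is discontinuous, so nearby neurons could separate at a kink. Balancedness prevents this in the deep layers. If the neurons are balanced and $d_\ell=0$, every row of $W_\ell$ is a nonnegative multiple of the vector of row norms of $W_{\ell-1}$. A nonzero neuron of layer $\ell$ can then sit at its kink only when the whole input to that layer vanishes. In that case its mask does not affect $\dot W_\ell$.

Proposition 3.8 makes this observation quantitative. It is a deep counterpart of the preservation of output signs in balanced shallow networks (Boursier et al., 2022).

Together, the four propositions show that $E_m$ grows at most like $\rho^{1/4}$ once $2^m\gg\kappa^2$. Two layers further on, the right side of (2) is integrable over the escape, and the defect stays of order $\alpha$.

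## 4 The threshold and the rate cannot be improved

Both examples use the localized loss and the usual convention $\sigma'(0)=0$.

**Example 1 (rank two up to layer $2\log_2\kappa$).** *Let $L>k\ge1$, $X=I_2$ and $G=-(1,1)$. Take*

$$W_1=\dots=W_k=\tfrac1{\sqrt2}I_2,\qquad W_{k+1}=\tfrac1{\sqrt2}(1,1),\qquad W_\ell=1\quad(\ell>k+1).$$

*This is an escape direction with $k=2\log_2\kappa$, and $d_k=\rho/\sqrt2$ along its ray.*

**Proof.** For $\ell\le k$ we have $A_\ell=2^{-\ell/2}I_2$ and $B_\ell=2^{-(k+1-\ell)/2}I_2$. For $\ell>k$ we have $A_\ell=2^{-(k+1)/2}(1,1)$ and $B_\ell=(1,1)$. Hence $B_\ell A_{\ell-1}^\top=sW_\ell$ in every layer, with $s=2^{(1-k)/2}$. Thus $\kappa=\sqrt2/s=2^{k/2}$. ∎

**Example 2 (a defect of order $\alpha$).** *Let $X=1$, $G=-1$ and $2\le\ell<L$. Initialize*

$$W_{\ell-1}=(\alpha,0)^\top,\qquad W_\ell=\tfrac{\alpha}{\sqrt2}I_2,\qquad W_{\ell+1}=(\alpha,0),$$

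*and let all other layers be the scalar $\alpha$. This gives an escape with $\kappa=\sqrt2$ and $d_\ell(t)=\alpha/\sqrt2$ at all times.*

**Proof.** Definition 2.2 holds with $s=1/\sqrt2$. The second neurons of layers $\ell-1$ and $\ell$ have zero activation and zero backward signal, so their weights stay fixed. All other weights increase. Hence $W_\ell=\operatorname{diag}(w,\alpha/\sqrt2)$ with $w\ge\alpha/\sqrt2$. ∎

## 5 Discussion: Beyond the Second Saddle

Several questions remain open.

**(1) The speed reached from a random start.** For each $s<s^*$, the directions with $-\mathcal L_0>s\rho^L$ form a nonempty open set. Also $s^*\ge\max_{|w|=1}|G\sigma(X^\top w)|$ at every depth. So, when this maximum is positive, the theorem applies with a depth-independent threshold to a set of Gaussian initial directions of positive probability. We do not prove that this probability is large.

**(2) The early layers.** We say nothing about $\ell<\ell_0$, even when those layers happen to be rank one. If $\kappa_F$ is bounded, the estimate of BSJ may cover a bounded number of them. The direction in Example 1 is not optimal, so optimal directions might obey a smaller threshold.

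**(3) Later saddles.** One expects a strict saddle to be left in time $O(\log(1/\alpha))$. Proposition 3.4 then suggests that a deep network can pass several such saddles before its bottleneck rank increases.

**(4) Constants and discrete steps.** We have not optimized $c_0$, the factor $e^{c\kappa^2}$, or the exponent $3/4$ for the output layer. Positive step sizes break exact balancedness and need a separate argument.

## Appendix A: Proofs

### A.1 Basic Identities

Recall that $\|X\|_{op}=1$. For $\ell\ge1$ we have

$$\|A_\ell\|\le\|Z_\ell\|\le\rho^\ell,\qquad\|B_\ell\|\le\rho^{L-\ell}\|R\|,\qquad\|Z_\ell\|\le\rho^\ell a_k\quad(\ell>k).\tag{4}$$

At almost every time, all preactivations are differentiable and those that vanish have zero derivative. Then $\dot A_\ell=D_\ell\odot\dot Z_\ell$ for every mask. The chain rule gives $-\frac d{dt}\mathcal L=\langle V,\dot\theta\rangle$ for every $V\in\mathcal V(\theta)$, so

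$$\tfrac{d}{dt}\mathcal L=-\|\dot\theta\|^2.\tag{5}$$

In particular, an escape always has $\mathcal L<C(0)$ and hence $\rho>0$.

Next we recall the balancedness law of Du et al. (2018). For a hidden neuron $i$ and any masks,

$$\langle (W_\ell)_{i\cdot},(B_\ell A_{\ell-1}^\top)_{i\cdot}\rangle=\langle (B_\ell)_{i\cdot},(Z_\ell)_{i\cdot}\rangle=\langle (W_{\ell+1})_{\cdot i},(B_{\ell+1}A_\ell^\top)_{\cdot i}\rangle.$$

Thus the difference between its squared incoming and outgoing norms is constant. Summing over $i$ shows that all $\|W_\ell\|^2$ have the same derivative, and

$$\langle W_\ell,\dot W_\ell\rangle=\langle B_\ell,Z_\ell\rangle=\langle R,Y\rangle=\rho\dot\rho,\qquad|\dot\rho|\le\|\dot W_L\|\le\mu\rho.\tag{6}$$

Let $r(W)$ be the vector of row norms of $W$. Since $(x-y)^2\le|x^2-y^2|$ for $x,y\ge0$, the conservation laws and $\rho(0)=\alpha$ give

$$|r(W_\ell)-r(W_{\ell+1}^\top)|\le\sqrt2\,\alpha,\qquad\rho-\alpha\le\|W_\ell\|\le\rho.\tag{7}$$

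### A.2 The Escape Phase

**Proof of Proposition 2.3.** Otherwise there are $\epsilon_n\to0$ and flows $\theta_n$ from $\epsilon_n\theta_0$ that never satisfy Definition 2.2 with $\alpha\le n\epsilon_n$. The curves $\epsilon_n^{-1}\theta_n(\epsilon_n^{2-L}t)$ are GFs from $\theta_0$ for the costs

$$\epsilon_n^{-L}\big(C(\epsilon_n^LY)-C(0)\big),$$

which converge to $\langle G,Y\rangle$ in $C^1_{\rm loc}$. By Arzelà–Ascoli on increasing balls, a subsequence converges to a GF of $\mathcal L_0$, locally uniformly on the maximal interval of that GF.

At some time the limit satisfies $-\mathcal L_0>s\rho^L$. At the corresponding times, for large $n$, the flows $\theta_n$ satisfy Definition 2.2 with $\alpha/\epsilon_n$ bounded. This is a contradiction. ∎

**Proof of Proposition 3.5.** Define

$$S=\frac{C(0)-\mathcal L}{\rho^L},\qquad P=\frac{\langle R,Y\rangle}{\rho^L},\qquad q=\frac\beta2\rho^L,\qquad H=S+q.$$

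Then $\dot\rho=P\rho^{L-1}$, and $q\le s/4$ up to the escape time. Smoothness of $C$ and $\|Y\|\le\rho^L$ give

$$|S-P|\le q,\qquad S\le\|G\|+q,\qquad\|R\|\le\|G\|+2q.$$

Since $S(0)\ge s$, we obtain $\kappa\ge3/4$ and $\|R\|\le2\kappa s$.

While $H>s/2$, we have $P\ge H-2q>0$, so $\tau$ is a valid time variable. Primes denote derivatives in $\tau$. By (6) and $\|\theta\|^2\le L\rho^2$,

$$\xi^2=\Big\|\frac{\dot\theta}{\dot\rho}-\frac\theta\rho\Big\|^2\le\frac{\|\dot\theta\|^2}{\dot\rho^2}-L.$$

By (5),

$$H'=\frac{\|\dot\theta\|^2}{\dot\rho^2}P-LS+Lq\ge\xi^2P+L(P-S+q)\ge\xi^2P.$$

Hence $H\ge s$ and $P\ge H/2$ on all of $[0,t_1)$. With $P\le\|R\|$ and $S=H-q$, this gives the first display of the proposition.

Finally, $K=\|R\|/P$. Cauchy–Schwarz gives $K\ge\rho^L/\|Y\|\ge1$, and the bounds above give $K\le4\kappa s/H\le4\kappa$. Therefore

$$\int K^2\xi^2\,d\tau\le16\kappa^2s^2\int\frac{2H'}{H^3}\,d\tau\le16\kappa^2.\qquad∎$$

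### A.3 Contraction of the Top Two Singular Values

By the Perron–Frobenius theorem, every $A\ge0$ has a decomposition

$$A=hf^\top+F,\qquad h,f\ge0,\quad|h|=1,\quad|f|=s_1(A),\tag{8}$$

with $h^\top F=0$, $Ff=0$ and $\|F\|_{op}=s_2(A)$. Missing singular values are taken to be zero.

**Proof of Proposition 3.6.** Assume $\|W\|=1$. Put $x=s_1(A)$, $y=s_2(A)$ and $w=|Wh|^2$, and let $U=wx^2$ and $V=(1-w)y^2$. Since $WF=W(I-hh^\top)F$, we have $\|WF\|^2\le V$.

The ReLU is $1$-Lipschitz and $\sigma(Whf^\top)=\sigma(Wh)f^\top$ has rank at most one. Hence

$$s_2(A')^2\le V,\qquad s_1(A')^2+s_2(A')^2\le\|WA\|^2\le U+V.$$

If $V\le U$, the function $z(U+V-z)$ increases on $[0,V]$, so

$$s_1(A')^2s_2(A')^2\le UV\le x^2y^2/4.$$

If $V>U$, then $w<y^2/(x^2+y^2)$, so

$$2s_1(A')s_2(A')\le U+V=y^2+w(x^2-y^2)\le\frac{2x^2y^2}{x^2+y^2}\le xy.$$

The second claim follows by induction from $s_1(A_1)s_2(A_1)\le\|A_1\|^2/2\le\rho^2/2$. ∎

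### A.4 Weak Control of the Defect

**Proof of Proposition 3.7.** Decompose $A_k=h_kf^\top+F$ as in (8), and set $h_i=\sigma(W_ih_{i-1})$ for $i>k$. Then $\|A_{k+1}-h_{k+1}f^\top\|\le\rho\|F\|_{op}$, and each later layer multiplies this error by at most $\rho$. Thus

$$\|A_i-h_if^\top\|_{op}\le\rho^i\varepsilon_k\qquad(i\ge k).$$

Let $\Pi_i$ be the orthogonal projection onto $h_i^\perp$. For $\ell>k$, (4) gives

$$\|\dot W_\ell\Pi_{\ell-1}\|\le\rho^{L-1}\|R\|\varepsilon_k=\dot\rho K\varepsilon_k.$$

Since $\|\dot W_\ell/\dot\rho-W_\ell/\rho\|\le\xi$, it follows that

$$\|W_\ell\Pi_{\ell-1}\|\le\eta:=\rho(\xi+K\varepsilon_k).$$

As $h_{L-1}\ge0$, this proves $d_L\le\eta$.

For $\ell<L$, let $J=\{i:(h_\ell)_i=0\}$. The columns of $W_{\ell+1}$ indexed by $J$ are also columns of $W_{\ell+1}\Pi_\ell$, so their total norm is at most $\eta$. By (7), the rows of $W_\ell$ indexed by $J$ have total norm at most $\eta+\sqrt2\alpha$.

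Set those rows to zero. Project the other rows onto $h_{\ell-1}$, with which they have positive inner product. The result is nonnegative, has rank at most one, and lies within $2\eta+\sqrt2\alpha$ of $W_\ell$. ∎

### A.5 Strong Control of the Growth of the Defect

**Proof of Proposition 3.8.** Fix a time at which $\dot\theta\in\mathcal V(\theta)$ and all $d_i$ and $E_i$ are differentiable. Choose minimizers in the definition of the defects, and write

$$W_i=\lambda_iu_iv_i^\top+\Delta_i,\qquad\|\Delta_i\|=d_i.$$

Here $u_i,v_i$ are unit vectors, $\lambda_i\ge0$, $v_i\ge0$, and $u_i\ge0$ unless $i=L$. Optimality in each factor gives

$$\lambda_iv_i=\sigma(W_i^\top u_i),\qquad\lambda_iu_i=\sigma(W_iv_i)\quad(i<L),\qquad\lambda_Lu_L=W_Lv_L.\tag{9}$$

The function $t\mapsto\|W_i(t)-\lambda_iu_iv_i^\top\|^2-d_i(t)^2$ has a minimum at the chosen time. Hence $d_i\dot d_i=\langle\Delta_i,\dot W_i\rangle$. If $d_i=0$, then $\dot d_i=0$. It therefore suffices to bound $\langle\Delta_i,B_iA_{i-1}^\top\rangle$ for each choice of masks.

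By (6), the required bounds are homogeneous of degree $L$ when the weights and $\alpha$ are scaled together with $R$ fixed. We may thus assume $\rho=1$, so that $\mu=\|R\|$ and $\dot\rho=\langle R,Y\rangle$.

*Step 1: adjacent layers are aligned.* By (7), $0\le1-\lambda_i\le d_i+\alpha$. Moreover,

$$|r(W_{i-1})-\lambda_{i-1}u_{i-1}|\le d_{i-1},\qquad|r(W_{i-1})-\lambda_iv_i|\le d_i+\sqrt2\,\alpha.\tag{10}$$

Consequently,

$$|u_{i-1}-v_i|\le4E_{i-1},\qquad\|W_i-u_iv_i^\top\|\le2E_i,\qquad\|W_i-u_iu_{i-1}^\top\|\le6E_{i-1}.\tag{11}$$

*Step 2: decomposition for a hidden layer.* Drop the index $\ell$ from $W,\lambda,u,v,\Delta,d,E,\delta$. For a given sample, let $x,g,h,z,b$ be its columns in $A_{\ell-3},A_{\ell-2},A_{\ell-1},Z_{\ell+1},B_{\ell+1}$, respectively. Let $D$ be its mask at layer $\ell$, viewed as a diagonal matrix. Sums below run over samples. Since $\ell-3>k$, (4) gives

$$\sum|b||x|\le\mu a_k.\tag{12}$$

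Put $f=v_{\ell-2}\cdot x\in[0,|x|]$. Propagating (11) through the layers yields

$$g=fu_{\ell-2}+O(\delta|x|),\qquad h=fv+O(\delta|x|),\qquad z=fu_{\ell+1}+O(\delta|x|).\tag{13}$$

When $\delta=1$, these hold simply because all the vectors have norm at most $|x|$. In particular, $h^\perp=h-(v\cdot h)v$ satisfies $|h^\perp|\lesssim\delta|x|$.

Let $n=\sigma(-W^\top u)$. By (9), $\Delta^\top u=-n$. With $\gamma=u_{\ell+1}\cdot b$, we obtain

$$\langle\Delta,B_\ell A_{\ell-1}^\top\rangle=\sum b^\top(W_{\ell+1}-u_{\ell+1}u^\top)D\Delta h-\sum\gamma\,u^\top(I-D)\Delta h-\sum\gamma\,n\cdot h.\tag{14}$$

*Step 3: the first sum.* If $(Wv)_i\ge0$, then $(\Delta v)_i=0$ by (9), so $(\Delta h)_i=(\Delta h^\perp)_i$. If $(Wv)_i<0$, then row $i$ of $\Delta$ equals row $i$ of $W$. Since $v\cdot h\ge0$, in this case

$$0\le(D\Delta h)_i=\sigma((Wh)_i)\le|(\Delta h^\perp)_i|.$$

Therefore $|D\Delta h|\le d|h^\perp|$. By (11) and (12), the first sum is $O(dE\delta\mu a_k)$.

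*Step 4: the second sum.* Let $J=\{i:u_i>0,\ D_{ii}<1\}$ and $\omega=|u_J|\le1$. Then

$$|u^\top(I-D)\Delta h|\le\omega\,|(\Delta h)_J|.\tag{15}$$

For $i\in J$ we have $(Wh)_i\le0$, so $\lambda u_i(v\cdot h)\le|(\Delta h)_i|$. Hence $\omega\lambda(v\cdot h)\le d|h|$.

Write $r=r(W_{\ell-1})$. Since $0\le h\le|g|\,r$, (10) gives

$$|h|^2\le|g|\,(r\cdot h)\le|g|\big(\lambda\,v\cdot h+2E|h|\big).$$

Multiplying by $\omega$ yields

$$\omega|h|\le3E|g|.\tag{16}$$

Fix a sufficiently large absolute constant $M>1$ and distinguish two cases.

- If $f\le M\delta|x|$, then $|g|\lesssim\delta|x|$ by (13). By (16), the right side of (15) is at most $3dE|g|\lesssim dE\delta|x|$.
- If $f>M\delta|x|$, then (13) gives $h\ne0$ and $|g|\le2|h|$, so $\omega\le6E$. Also $\delta<1$, so $\lambda\ge1-\delta>0$. By (9), every $i\in J$ then has $(\Delta v)_i=0$. The right side of (15) is thus at most $6Ed|h^\perp|\lesssim dE\delta|x|$.

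By (12), the second sum is also $O(dE\delta\mu a_k)$.

*Step 5: the third sum.* The function $\phi(y)=n\cdot\sigma(W_{\ell-1}y)$ is nonnegative and positively homogeneous. We have $|n|\le d$ and, by (9), $n\cdot\lambda v=0$. By (10), the Lipschitz constant of $\phi$ is therefore at most

$$n\cdot r=n\cdot(r-\lambda v)\le2d(d+\alpha).$$

Using (13), (12) and (6), we get

$$n\cdot h=\phi(g)=f\phi(u_{\ell-2})+O(dE\delta|x|),\qquad\sum\gamma f=\sum b\cdot z+O(\delta\mu a_k)=\dot\rho+O(\delta\mu a_k).$$

Hence

$$-\sum\gamma\,n\cdot h=-\phi(u_{\ell-2})\,\dot\rho+O(dE\delta\mu a_k)\le2d(d+\alpha)\dot\rho_-+O(dE\delta\mu a_k).$$

Substituting the three estimates in (14) proves (2).

*Step 6: the output layer.* Now take $\Delta=\Delta_L$, $d=d_L$, $E=E_{L-1}$, $\delta=\delta_L$ and $u=u_{L-1}$. Let $\Pi=I-uu^\top$. Since $\Delta v_L=0$, (11) gives $|\Delta u|\le4dE$. Also $|\Delta u|\le d\le\delta$.

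For each sample, let $x,g,h$ be its columns in $A_{L-3},A_{L-2},A_{L-1}$. Let $g^\perp$ be the component of $g$ orthogonal to $v_{L-1}$. As in (13), $|g^\perp|\lesssim\delta|x|$. Since $v_{L-1}\cdot g\ge0$ and $\sigma(W_{L-1}v_{L-1})$ is a multiple of $u$,

$$|\Pi h|\le|W_{L-1}g^\perp|=|\Delta_{L-1}g^\perp|\lesssim E\delta|x|.$$

Thus $\dot W_L=RA_{L-1}^\top$ satisfies $\|\dot W_L\Pi\|\lesssim E\delta\mu a_k$. Now split

$$\langle\Delta,\dot W_L\rangle=\langle\Delta,\dot W_L\Pi\rangle+\Delta u\cdot(\dot W_L-\dot\rho W_L)u+\dot\rho\,(\Delta u\cdot W_Lu).$$

By (9), $\Delta^\top u_L\le0$. Since $u,v_L\ge0$, it follows that

$$-4dE\le\Delta u\cdot W_Lu\le|\Delta u|^2\le4dE\delta.$$

Finally, $\dot\rho\le\mu a_k$ by (4). We conclude that

$$\dot d_L\lesssim\big(\mu a_k\delta_L+\|\dot W_L-\dot\rho W_L\|+\dot\rho_-\big)E_{L-1}.$$

The derivative of $E_\ell$ equals that of a defect attaining the maximum, and both $\delta_i$ and $E_i$ are nonincreasing in $i$. The last display and (2) therefore give (3). ∎

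### A.6 Proof of Theorem 3.1

*First pass.* Let $k\ge1$ and $m=k+4<L$. Before the escape, $\dot\rho>0$, and Proposition 3.7 gives

$$\delta_m\le2\xi+2K\varepsilon_k+3e^{-\tau}.$$

Multiply (3) by $\rho/\dot\rho$, and use $K\ge1$, $a_k\le1$ and $a_k\varepsilon_k\le2^{-k}$. For an absolute constant $c_1\ge1$, this gives

$$(\log E_m)'\le c_1\big(K\xi+K^22^{-k}+Ke^{-\tau}\big).$$

Initially $E_m\le2\alpha$. Proposition 3.5 and Cauchy–Schwarz yield

$$\log\frac{E_m}{2\alpha}\le c_1\big(4\kappa\sqrt\tau+16\kappa^22^{-k}\tau+4\kappa\big).$$

Choose $k=\lceil\log_2(128c_1\kappa^2)\rceil$, and choose the absolute constant $c_0$ so that $\ell_0\ge m+2$. The middle term contributes at most $\tau/8$, and $4c_1\kappa\sqrt\tau\le\tau/8+32c_1^2\kappa^2$. Since $\kappa\ge3/4$, we obtain $E_m\le e^{O(\kappa^2)}\alpha e^{\tau/4}$.

After the escape, (3) and (6) give $\frac d{dt}\log E_m\lesssim\mu$ and $|\frac d{dt}\log\rho|\le\mu$. Hence, at all times,

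$$E_m\le e^{O(\kappa^2+\Lambda)}\alpha^{3/4}\rho^{1/4}.\tag{17}$$

This proves the bound on $d_L$.

*Second pass.* For $m+2\le\ell<L$, (17) gives

$$\delta_\ell E_\ell\le E_m^2/\rho\le e^{O(\kappa^2+\Lambda)}\,\alpha\,(\alpha/\rho)^{1/2}.$$

Before the escape, (2) therefore gives $d_\ell'\le e^{O(\kappa^2)}\alpha e^{-\tau/2}$. Integrating from $d_\ell(0)\le\alpha$ yields $d_\ell\le e^{O(\kappa^2)}\alpha$.

After the escape, $\rho\ge\alpha e^{-\Lambda}$, so (2) gives

$$\dot d_\ell\lesssim\mu\big(d_\ell+e^{O(\kappa^2+\Lambda)}\alpha\big).$$

Grönwall's inequality yields $d_\ell\le e^{O(\kappa^2+\Lambda)}\alpha$.

*The three ratios.* For $2\le\ell<L$, the matrix $Q=\lambda_\ell u_\ell v_\ell^\top A_{\ell-1}$ is nonnegative and has rank at most one. Since $\sigma$ is the projection onto the nonnegative orthant,

$$\max\{\|A_\ell-Q\|,\ \|A_\ell-Z_\ell\|\}\le\|Z_\ell-Q\|\le d_\ell\rho^{\ell-1}.$$

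Also $\|Z_\ell\|\ge\|A_\ell\|\ge\|Y\|\rho^{\ell-L}$ and $\|W_\ell\|\ge\|Y\|\rho^{1-L}$. By the Eckart–Young theorem, each ratio in (1) is at most

$$\left(\frac{d_\ell}{\rho}\cdot\frac{\rho^L}{\|Y\|}\right)^2.\tag{18}$$

Up to the escape time, $\rho^L/\|Y\|\le4\kappa$. This completes the proof. ∎

### A.7 Proofs of the Consequences

**Proof of Corollary 3.2.** Let $\theta$ be the escape direction, and solve $\dot\rho=s\rho^{L-1}$ with $\rho(0)=1$. Then $\rho(t)\theta$ is a $(1,s)$-escape for $\mathcal L_0$, with $\Lambda=0$ and $\rho\to\infty$. Theorem 3.1 gives $\rho\,d_\ell(\theta)\le e^{c\kappa^2}\rho^{1/4}$ for $\ell\ge\ell_0$. Hence $d_\ell(\theta)=0$. ∎

**Proof of Corollary 3.3.** By (5) and $C\ge0$,

$$\int_t^{t+T}\|\dot\theta\|\le\sqrt{T\,C(0)}.\tag{19}$$

The flows thus exist for all positive times. By Proposition 3.5, $t_1$ is finite and tends to infinity as $\alpha\to0$.

The value $\rho_1=\rho(t_1)$ does not depend on $\alpha$. After $t_1$ the loss is at most $C(0)-\frac34s\rho_1^L$, so $\|Y\|$ and $\rho$ are bounded below uniformly in $\alpha$. By (19), $\rho$ and $\Lambda$ are uniformly bounded above on $[t_1,t_1+T]$. Theorem 3.1 and (18) give the first claim.

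Estimate (19) and Arzelà–Ascoli give the subsequential limits, which are GFs. The inequality $\dot\rho\ge\frac s2\rho^{L-1}$ passes to the limit at negative times, so $\theta^0(t)\to0$ as $t\to-\infty$. The defects are continuous in $\theta$, so Theorem 3.1 shows that those with $\ell\ge\ell_0$ vanish on $\theta^0$ and at its accumulation points. The bound on the loss passes to these points as well.

Finally, suppose $\theta^0(t_n)\to\theta^\infty$ with $t_n\to\infty$. Since $\int\|\dot\theta^0\|^2<\infty$, the curves $\theta^0(t_n+\cdot)$ converge uniformly on $[0,1]$ to the constant $\theta^\infty$. This constant curve is a solution, so $0\in\mathcal V(\theta^\infty)$. ∎

**Proof of Proposition 3.4.** Keep $k$ and $m$ from Appendix A.6. Let $c_2$ be the constant in (3), and put $T_\alpha=\log(1/\alpha)/(8c_2\bar\mu)$. We show by induction on $j\ge0$, as long as $m+2j<L$, that for small $\alpha$

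$$E_{m+2j}\le\sqrt\alpha\qquad\text{on }[t_1,\ t_1+(j+1)T_\alpha].$$

By (17), $E_{m+2j}(t_1)=O(\alpha^{3/4})$. Integrate (3) from $t_1$, recalling that $\rho$ is bounded below. There are three contributions.

- By (6) and (19), the last two terms of (3) contribute $O(\sqrt{\log(1/\alpha)})$.
- On $[t_1,t_1+jT_\alpha]$, which has length zero if $j=0$, the induction hypothesis gives $\delta_{m+2j}=O(\sqrt\alpha)$. The first term of (3) contributes $o(1)$ there.
- On the remaining interval, the first term contributes at most $c_2\bar\mu T_\alpha=\frac18\log(1/\alpha)$.

Thus $E_{m+2j}\le\alpha^{5/8-o(1)}\le\sqrt\alpha$, which closes the induction.

Given $\ell\ge\ell_0$, take $j=\lfloor(\ell-1-m)/2\rfloor$. Then $m+2j<\ell$ and $j+1\ge(\ell-\ell_0+1)/2$. The proposition follows with $c'=1/(16c_2)$. ∎
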